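\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{{\mathcal C}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bh}{{\boldsymbol h}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\ba}{{\boldsymbol a}}

\begin{document}
\sloppy

\title{A Short Proof of the Zhang--Skachek Bound for Linear Batch Codes
with Restricted Query Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Singleton-type bound of Zhang and Skachek for
linear batch codes with restricted query size, over any finite field. The
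proof consists of one extremal choice and one dimension count. For query size
at least two, the same choice yields a slight refinement. We also show, by an
example over large fields, that a further improvement stated by Zhang and
Skachek does not hold in general.
\end{abstract}

\section{Introduction}

Batch codes, introduced in~\cite{IKOS}, allow several requests for data to be
served at once by disjoint sets of servers. Codes for private information
retrieval (PIR)~\cite{FVY} need to do so only when all requests are equal. If
each request reads only a few symbols, both families are close to codes with
locality; see the survey~\cite{Survey}.

The Singleton bound was sharpened for codes with locality in~\cite{GHSY}, and
for codes with several disjoint recovery sets in~\cite{RPDV,WZ1}. Zhang and
Skachek~\cite[Theorem~III.3]{ZS} obtained a bound of this type for linear batch
codes, which need not be systematic. They first locate determined symbols in
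the recovery sets. They then run an algorithm that builds a chain of subcodes,
estimate the loss at each step and the number of steps, and apply the Singleton
bound to a shortened code. We know of no other published proof: the
survey~\cite{Survey} refers to this one, and~\cite{TS} reuses its first step.
The generator-matrix arguments of~\cite{GHSY,WZ1} for codes with locality are
also iterative. They follow the size and the rank of a growing set of columns,
and distinguish two ways in which the process can end.

In this work, we prove the theorem of Zhang and Skachek in two paragraphs. We
take a largest set of information symbols, below a fixed size, whose
\emph{recovery vectors are linearly independent}. A dimension count produces a
codeword with many zeros, and this same codeword shows that the set is as large
as allowed. No subcodes are formed, overlaps between recovery sets are never
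measured, and there are no cases. The Singleton bound is not used.

The dimension count is known. Finding many columns of deficient rank is the
approach of~\cite{GHSY}. Doing so with independent local parity checks, whose
supports are padded to a prescribed size, is the approach of Hao and
Xia~\cite{HX} for codes with all-symbol locality, and theirs is the argument
closest to ours. Obtaining independence from positions that are not yet covered
also appears in~\cite{HX,WZ2}, where the checks or sets are selected one after
another. Requesting $t$ copies of one symbol is the idea of~\cite{ZS}. Our
contribution is the extremal choice of recovery vectors, which replaces the
selection procedure together with its analysis.

\section{Notation}

Let $\ff$ be a finite field, let $k,n,r,t$ be positive integers, and write
$[n]=\{1,\dots,n\}$. A linear code $\C$ encodes $\bx\in\ff^k$ as $\by=\bx G$,
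where $G$ is a $k\times n$ matrix of rank $k$. Its minimum distance is denoted
by $d$. A \emph{parity check} is a vector $\bh\in\ff^n$ with $G\bh^T=0$, so the
parity checks form a space of dimension $n-k$. A set $S\subseteq[n]$ is a
\emph{recovery set} for $x_i$ if the restriction $\by|_S$ determines $x_i$.

\begin{definition}[\cite{ZS}]
The code $\C$ is a \emph{linear $(k,n,r,t)$ batch code} if, for all
$i_1,\dots,i_t\in[k]$, not necessarily distinct, the symbols
$x_{i_1},\dots,x_{i_t}$ have pairwise disjoint recovery sets of size at most
$r$. We call $r$ the \emph{query size}.
\end{definition}

We use this property in the following standard form (cf.~\cite{LS}).

\begin{lemma}\label{lem:vectors}
Let $\C$ be a linear $(k,n,r,t)$ batch code. For every $i\in[k]$ there are
vectors $\bh_{i1},\dots,\bh_{it}\in\ff^n$, with pairwise disjoint supports of
size at most $r$, such that
\begin{equation}\label{eq:recover}
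\by\cdot\bh_{ij}=x_i\qquad\text{for all $\bx\in\ff^k$ and $j\in[t]$.}
\end{equation}
\end{lemma}

\begin{proof}
Request $x_i$ $t$ times. For each resulting recovery set $S$, the map
$\by|_S\mapsto x_i$ is well defined and linear, so it extends to a linear form
on $\ff^S$.
\end{proof}

We fix such vectors and call them the \emph{recovery vectors} of $x_i$.

\section{Upper Bound on the Minimum Distance}

We can now prove the bound of Zhang and Skachek.

\begin{theorem}\label{thm:main}
Every linear $(k,n,r,t)$ batch code over $\ff$ satisfies
\begin{equation}\label{eq:main}
d\le n-k+1-(t-1)\left(\left\lceil\frac{k}{rt-t+1}\right\rceil-1\right).
\end{equation}
\end{theorem}

\begin{proof}
Put $m=rt-t+1$. Choose a largest set $I\subseteq[k]$ such that $m|I|<k$ and the
$t|I|$ vectors $\bh_{ij}$ ($i\in I$, $j\in[t]$) are linearly independent; the
empty set qualifies. Put $\nu=(t-1)|I|$. By~\eqref{eq:recover}, the differences
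$\bh_{ij}-\bh_{i1}$ ($i\in I$, $j\ge2$) are $\nu$ independent parity checks, so
$k+\nu\le n$. The supports of the chosen vectors cover at most
\[
rt|I|=m|I|+\nu\le k-1+\nu
\]
positions, so they lie in a set $Z\subseteq[n]$ of exactly $k-1+\nu$ positions.
The columns of $G$ in $Z$ satisfy $\nu$ independent relations, and thus have
rank at most $k-1$. Hence some $\bx\ne0$ has a codeword $\by$ that vanishes on
$Z$, and
\[
d\le n-|Z|=n-k+1-(t-1)|I| .
\]

Take $\ell$ with $x_\ell\ne0$. Since $\by\cdot\bh_{\ell j}=x_\ell\neq0$, no
$\bh_{\ell j}$ is supported in $Z$; in particular, $\ell\notin I$. Outside $Z$,
the vectors $\bh_{\ell1},\dots,\bh_{\ell t}$ are therefore nonzero and have
disjoint supports, while the vectors of $I$ all vanish. So the recovery vectors
of $I\cup\{\ell\}$ are still independent. As $I$ is largest, we must have
$m(|I|+1)\ge k$, that is, $|I|\ge\lceil k/m\rceil-1$.
\end{proof}

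Only requests for $t$ copies of one symbol were used, so the proof also covers
linear PIR codes with query size $r$. This extension of~\eqref{eq:main} was
observed in~\cite{Survey}. The two corollaries of the bound in~\cite{ZS} follow
at once.

\begin{corollary}
Let $\C$ be a linear $(k,n,r,t)$ batch code over $\ff$, and let $\beta\in[t]$.
Then
\[
n\ge k+d-1+(\beta-1)\left(\lceil k/m\rceil-1\right)
\]
holds with $m=r\beta-\beta+1$. If $\C$ is systematic, it also holds with
$m=r\beta-\beta-r+2$.
\end{corollary}

\begin{proof}
Keep $\beta$ recovery vectors for each symbol, and repeat the proof with
$\beta$ in place of $t$. It needs only that their total weight is at most
$m+\beta-1$, and this gives the first claim. If $\C$ is systematic, the
position that stores $x_i$ lies in the support of at most one of these vectors.
Replace that vector, or any one if there is none, by the unit vector of this
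position. The supports remain disjoint, and the total weight is now at most
$r\beta-r+1$.
\end{proof}

\section{Further Improvement}

This section is not needed for Theorem~\ref{thm:main}. The proof above leaves
the recovery vectors of $x_\ell$ unused, and there may be room for some of
them. A partial last group of recovery sets is used in a similar way
in~\cite{WZ1}.

\begin{theorem}\label{thm:refined}
Let $\C$ be a linear $(k,n,r,t)$ batch code over $\ff$ with $r\ge2$. Put
$m=rt-t+1$, write $k-1=sm+u$ with integers $s$ and $0\le u<m$, and let
$b=\lfloor(u-1)/(r-1)\rfloor$. Then
\[
d\le n-k+1-(t-1)s-\max\{0,b-1\}.
\]
\end{theorem}

\begin{proof}
We have $s=\lceil k/m\rceil-1$, so for $b\le1$ this is
Theorem~\ref{thm:main}. Let $b\ge2$, and note that $b<t$. Take $I$ and $\ell$
from the proof of that theorem; then $|I|=s$. The recovery vectors of $I$,
together with $\bh_{\ell1},\dots,\bh_{\ell b}$, are independent. Their
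differences give $\nu'=(t-1)s+b-1$ independent parity checks, supported on at
most
\[
rts+rb=ms+(r-1)b+1+\nu'\le k-1+\nu'
\]
positions. As before, these positions lie in a set of exactly $k-1+\nu'$
columns of rank less than $k$, and so $d\le n-k+1-\nu'$.
\end{proof}

For $(k,r,t)=(12,2,3)$, Theorem~\ref{thm:main} gives $n\ge d+15$, and
Theorem~\ref{thm:refined} gives $n\ge d+16$. A different improvement is stated
in~\cite[Theorem~IV.1]{ZS}. For these parameters it asserts that
$n\ge\min\{d+17,72\}$; see~\cite[Example~4]{ZS}. The next example shows that
this assertion fails over large fields.

\begin{example}
Let $|\ff|>12\binom{68}{17}$. We construct a linear $(12,68,2,3)$ batch code
with $d=52$.

Let $\be_1,\dots,\be_{12}$ be the unit vectors of $\ff^{12}$. The columns of
$G$ come in \emph{groups}, which are arranged in \emph{blocks} of three groups
each. For each $i\ge3$, there is a block of three pairs
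$\{\bv_{ij},\bv_{ij}+\be_i\}$, $j\in[3]$. One special block consists of the
pairs $\{\bv_1,\bv_1+\be_1\}$ and $\{\bv_2,\bv_2+\be_2\}$ and the quadruple
\[
\{\ba,\ \ba+\be_1,\ \ba+\be_2,\ \ba+\be_1+\be_2\}.
\]
The vectors $\bv_{ij},\bv_1,\bv_2,\ba$ are chosen below. The quadruple supplies
two disjoint recovery sets of size two for either $x_1$ or $x_2$. A request of
size three repeats at most one of these two symbols, so $G$ generates a
$(12,68,2,3)$ batch code for every choice.

Fix a set $Z$ of $17$ columns. For a given block, let $z$ be the number of its
columns in $Z$, and let $p\le3$ be the number of its groups that meet $Z$. Let
$c$ be the dimension of the space spanned by the differences of columns of $Z$
that lie in a common group of this block. Put $w=p+c$. There are three
possibilities:
\begin{itemize}
\item $c=0$, and then $z=w$;
\item $c=1$, and then each group has at most two columns in $Z$, so $z\le2p$;
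\item $c=2$, and then the block is special, and $z\le2p+2$.
\end{itemize}
Thus, whenever the excess $z-w$ is positive, it is at most $w-2$. In
particular, it is at most $3$ in the special block and at most $2$ in the
others. Suppose that $\sum w\le11$, the sum being over all blocks. Then the
total excess is at least $6$, so at least three blocks have positive excess.
This gives $\sum w\ge6+3\cdot2=12$, a contradiction. Hence $\sum w\ge12$.

The differences span a space of dimension $\sum c$ that does not depend on the
choice of vectors. In each of the $\sum p$ groups that meet $Z$, one column of
$Z$ can be given an arbitrary value. So $Z$ has rank $12$ for some choice, and
one of its $12\times12$ minors is a nonzero polynomial of degree at most $12$
in the entries of the vectors. The product of these polynomials over all $Z$
has degree less than $|\ff|$, so it is nonzero at some point. For that choice,
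every $17$ columns have rank $12$, and thus $d\ge52$. By
Theorem~\ref{thm:refined}, $d=52$. Therefore
\[
n=68=d+16<\min\{d+17,72\}.
\]
\end{example}

Case~1 of the argument in~\cite[Section~IV]{ZS} processes two symbols with
overlapping recovery sets in consecutive steps. In the example, the recovery
sets of $x_1$ already determine $x_2$, so that this is not possible. The issue
does not affect Theorem~\ref{thm:main}.

\end{document}
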